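\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[citecolor=blue,linkcolor=red,colorlinks=true]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathbf{KL}}

\newtheorem{Rem}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Stochastic Block Models for Multiplex networks:\\ a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals in a social network are often tied by several kinds of relations at once. The multiplex stochastic block model (SBM) of Barbillon, Donnet, Lazega and Bar-Hen uses all these relations to sort the individuals into blocks. Its main theoretical guarantee is the consistency of the maximum likelihood and variational estimators. In this paper, we give a short, self-contained proof of that result. A single computation of Hellinger affinities treats both estimators, and treats the connection probabilities together with the block proportions. It needs no concentration inequality, no limiting contrast and no study of the posterior distribution of the labels. The convergence obtained is almost sure, and the original boundedness and rate assumptions are dropped.
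\end{abstract}

\section{Introduction}

Statistical network analysis often seeks groups of nodes that connect in the same way. The stochastic block model (SBM) formalizes this aim by giving each node a hidden label that governs the law of its edges \citep{NS2001}. When several networks are observed on the same nodes, the data form a multiplex network. \citet{BDLB2015} introduced an SBM for such data and fitted it by the variational method of \citet{DPR2008}.

Their main theoretical result is the consistency of the maximum likelihood estimator and of the variational estimator (their Theorems A.2 and B.1). For the block proportions, it is stated under an additional hypothesis on the rate at which the connection probabilities are estimated. For the proof, they indicate how to adapt the series of intermediate results that \citet{CDP2012} established for a single binary network. One source of difficulty is that the log-likelihood has two scales: the connection probabilities act at order $n^2$, where $n$ is the number of nodes, and the proportions only at order $n$.

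In this paper, we prove both theorems together, without the rate hypothesis. We compare each term of the likelihood with the true complete likelihood and take the expected \emph{square root} of the ratio. This expectation is an explicit product. Its sum over all labelings is bounded by looking at the most frequent label in each true block, and the two scales appear as the two terms of that bound.

Section \ref{sec:model} recalls the model, the estimators and the existing proofs. The theorem and its entire proof are in Section \ref{sec:main}, and Section \ref{sec:discussion} discusses the origin and scope of the argument. Two complements, neither of which is used in Section \ref{sec:main}, are left to the appendices: a short proof of identifiability (Appendix \ref{app:identif}) and the rates of convergence (Appendix \ref{app:rates}).

\section{Multiplex stochastic block model}\label{sec:model}

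\subsection{Model and notations}

The number $K$ of directed networks and the number $Q$ of blocks are fixed, and $[Q]=\{1,\dots,Q\}$. The labels $Z_1,\dots,Z_n$ are independent. Given the labels, the ties $X_{ij}\in\{0,1\}^K$, $i\neq j$, are independent, and
\[
\P(Z_i=q)=\alpha_q,\qquad \P(X_{ij}=w\mid \bZ)=\pi^{(w)}_{Z_iZ_j}.
\]
Only $\bX=(X_{ij})_{i\neq j}$ is observed. Let $\Theta$ be the compact set of all $\theta=(\balpha,\bpi)$ such that $\balpha$ is a probability vector on $[Q]$ and each $\bpi_{ql}=(\pi_{ql}^{(w)})_w$ is a probability vector on $\{0,1\}^K$. Zero coordinates are allowed. The complete and observed likelihoods are
\[
p(\bx,\bz;\theta)=\prod_{i=1}^n\alpha_{z_i}\prod_{i\neq j}\pi_{z_iz_j}^{(x_{ij})},
\qquad
\ell(\bx;\theta)=\sum_{\bz\in[Q]^n}p(\bx,\bz;\theta).
\]
For a permutation $\sigma$ of $[Q]$, define $\theta^\sigma$ by $\alpha^\sigma_q=\alpha_{\sigma(q)}$ and $\bpi^\sigma_{ql}=\bpi_{\sigma(q)\sigma(l)}$. Since $\ell(\cdot\,;\theta^\sigma)=\ell(\cdot\,;\theta)$, the parameter can only be estimated up to such a relabeling.

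\subsection{Maximum likelihood and variational estimation}

Let $\btau=(\btau_1,\dots,\btau_n)$ be a family of probability vectors on $[Q]$, and put $\mathcal R_{\btau}(\bz)=\prod_i\tau_{iz_i}$. The variational criterion is
\begin{equation}\label{eq:elbo}
\mathcal I(\bx;\btau,\theta)=\sum_{\bz:\,\mathcal R_{\btau}(\bz)>0}\mathcal R_{\btau}(\bz)\log\frac{p(\bx,\bz;\theta)}{\mathcal R_{\btau}(\bz)}\;\leq\;\log\ell(\bx;\theta),
\end{equation}
where the inequality is Jensen's. Let $\Theta_0$ be any subset of $\Theta$ containing the true parameter $\theta^*=(\balpha^*,\bpi^*)$. The maximum likelihood estimator $\widehat\theta$ and the variational estimator $\widetilde\theta$ are defined by
\[
\widehat\theta\in\mathop{\mathrm{argmax}}_{\theta\in\Theta_0}\ \ell(\bX;\theta),
\qquad
(\widetilde{\btau},\widetilde\theta)\in\mathop{\mathrm{argmax}}_{\btau,\ \theta\in\Theta_0}\ \mathcal I(\bX;\btau,\theta).
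\]
Suprema that are not attained are covered by Remark \ref{rem:approx}.

\paragraph{Existing proofs of consistency.}
Two routes have been followed for uniplex networks. \citet{CDP2012} use Talagrand's inequality to show that the normalized log-likelihood converges uniformly, and prove that the limit has a well separated maximum. This limit does not depend on $\balpha$. The proportions therefore require a second argument, on the posterior distribution of the labels, and this is where the rate hypothesis enters. Their results still underlie recent consistency theorems \citep{QVBC2026}.

\citet{BCCZ2013} show instead that the observed and complete likelihood ratios are asymptotically equivalent, using Bernstein's inequality and the analysis of the profile likelihood in \citet{BC2009}. For binary graphs, this removes the rate hypothesis and also gives asymptotic normality. \citet{BKM2020} and \citet{MT2020} carry this approach over to one-parameter exponential families, and correct the equivalence when the parameter has symmetries. This route needs both global and local deviation bounds over the labelings, along with a local study of the expected profile likelihood. The proof below uses no result from either route.

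\section{Convergence of the maximum likelihood and variational estimates}\label{sec:main}

\subsection{Assumptions and statement}

For probability vectors $u,v$ on a finite set, let $h(u,v)=\|\sqrt u-\sqrt v\|_2/\sqrt2$ be the Hellinger distance. It induces the usual topology and satisfies
\begin{equation}\label{eq:affinity}
\sum_a\sqrt{u_av_a}=1-h^2(u,v)\leq e^{-h^2(u,v)}.
\end{equation}
The error of $\theta$, up to relabeling, is measured by the continuous function
\[
D(\theta)=\min_\sigma\ \max\Big\{h(\balpha^\sigma,\balpha^*),\ \max_{q,l}h(\bpi^\sigma_{ql},\bpi^*_{ql})\Big\},
\]
where $\sigma$ runs over the permutations of $[Q]$. We make two assumptions, on $\theta^*$ only.

\medskip
\noindent\emph{Assumption $\A_1$}: whenever $q\neq q'$, some $l$ satisfies $\bpi^*_{ql}\neq\bpi^*_{q'l}$ or $\bpi^*_{lq}\neq\bpi^*_{lq'}$.

\noindent\emph{Assumption $\A_+$}: $\gamma:=\min_q\alpha_q^*>0$.
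\medskip

The networks for different $n$ are viewed as restrictions of one infinite network, with true labels $\bZ^*=(Z^*_i)_{i\geq1}$.

\begin{theorem}\label{theo:main}
Under $\A_1$ and $\A_+$,
\[
D(\widehat\theta)\xrightarrow[n\to\infty]{}0\qquad\text{and}\qquad D(\widetilde\theta)\xrightarrow[n\to\infty]{}0\qquad\text{almost surely.}
\]
The same holds conditionally on $\bZ^*=\bz^*$, for every sequence $\bz^*$ whose label frequencies tend to $\balpha^*$.
\end{theorem}

\begin{Rem}
This contains Theorems A.2 and B.1 of \citet{BDLB2015}. As is necessary, those statements are read up to relabeling and for distances inducing the usual topology. Their assumption $\A_1$ is the one above. Their $\A_3$, which bounds the proportions away from $0$ and $1$, implies $\A_+$. Their $\A_2$, which does the same for the connection probabilities other than $0$ and $1$, is not needed, and neither are their rate hypotheses. If $\A_1$--$\A_3$ are also meant as constraints in the maximization, it suffices to choose $\Theta_0$ accordingly.
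\end{Rem}

\subsection{General principle of the proof}\label{subsec:principle}

By the strong law of large numbers, it is enough to prove the conditional statement. We thus fix $\bz^*$ such that $f_q=\#\{i\leq n:z_i^*=q\}/n$ tends to $\alpha^*_q$ for each $q$. We write $\P^*$ and $\E^*$ for the conditional probability and expectation, and we set $p^*=p(\bX,\bz^*;\theta^*)$, which is positive $\P^*$-almost surely.

By $\A_1$, there is $\delta\in(0,1/2]$ such that, whenever $q\neq q'$, some $l$ satisfies
\begin{equation}\label{eq:delta}
h(\bpi^*_{q'l},\bpi^*_{ql})\geq2\delta\qquad\text{or}\qquad h(\bpi^*_{lq'},\bpi^*_{lq})\geq2\delta .
\end{equation}
Fix $\varepsilon\in(0,\delta]$ and consider the compact set $F=\{\theta\in\Theta:D(\theta)\geq\varepsilon\}$, which we may assume nonempty. Let $\bar\theta$ be either estimator. We bound $\P^*(\bar\theta\in F)$ in three steps.

\paragraph{Step 1: one inequality for both estimators.} We have
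\begin{equation}\label{eq:basic}
\ell(\bX;\bar\theta)\geq p^* .
\end{equation}
Indeed, $\ell(\bX;\widehat\theta)\geq\ell(\bX;\theta^*)\geq p^*$. Likewise, if $\mathcal R_{\btau^*}$ is the point mass at $\bz^*$, then \eqref{eq:elbo} gives $\log\ell(\bX;\widetilde\theta)\geq\mathcal I(\bX;\widetilde{\btau},\widetilde\theta)\geq\mathcal I(\bX;\btau^*,\theta^*)=\log p^*$.

\paragraph{Step 2: polynomially many parameters suffice.}
Each function $p(\bx,\bz;\cdot)$ is a monomial in the $M=Q+2^KQ^2$ coordinates of $\theta$, with exponents at most $n^2$. Choose a maximizer on $F$ for each such monomial. This gives a deterministic set $F_n\subset F$ with at most $(n^2+1)^M$ points, such that
\begin{equation}\label{eq:types}
\sup_{\theta\in F}p(\bx,\bz;\theta)\leq\sum_{\theta\in F_n}p(\bx,\bz;\theta)\qquad\text{for all }\bx,\bz.
\end{equation}

\paragraph{Step 3: square roots.}
If $\bar\theta\in F$, then \eqref{eq:basic}, \eqref{eq:types} and $\sqrt{a+b}\leq\sqrt a+\sqrt b$ give $1\leq\sum_{\theta\in F_n}\sum_{\bz}\sqrt{p(\bX,\bz;\theta)/p^*}$. Hence
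\begin{equation}\label{eq:markov}
\P^*(\bar\theta\in F)\leq\sum_{\theta\in F_n}\sum_{\bz}W(\bz,\theta),
\qquad\text{where}\quad W(\bz,\theta)=\E^*\sqrt{p(\bX,\bz;\theta)/p^*}.
\end{equation}
The ties are independent under $\P^*$, so this expectation factorizes. By \eqref{eq:affinity},
\begin{equation}\label{eq:W}
W(\bz,\theta)\leq\prod_{i=1}^n\sqrt{\frac{\alpha_{z_i}}{\alpha^*_{z_i^*}}}\ \prod_{i\neq j}e^{-h_{ij}^2},
\qquad\text{where}\quad h_{ij}=h\big(\bpi_{z_iz_j},\bpi^*_{z^*_iz^*_j}\big).
\end{equation}
It remains to sum this deterministic bound over $\bz$.

\subsection{Details of the calculation}\label{subsec:details}

Put $m=\gamma n/(2Q)$, and take $n$ so large that $m\geq1$ and $f_q\geq\gamma/2$ for all $q$.

\begin{lemma}\label{lem:sum}
Let $\eta_n=\gamma^{-1/2}\big(\sum_q|f_q-\alpha^*_q|+Qe^{-\varepsilon^2m}\big)$. For every $\theta\in F$,
\[
\sum_{\bz}W(\bz,\theta)\leq (Q/\sqrt\gamma)^n\,e^{-\varepsilon^2m(m-1)}+Q!\,(1-\varepsilon^2+\eta_n)^n .
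\]
\end{lemma}

\begin{proof}
Given $\bz$, let $\sigma(q)$ be the most frequent value of $z_i$ in the true block $\{i:z_i^*=q\}$, taking the smallest in case of a tie. Each \emph{core}
\[
C_q=\{i: z_i^*=q,\ z_i=\sigma(q)\}
\]
has at least $m$ nodes. We split the labelings $\bz$ into two cases.

\smallskip
\emph{Case 1: $h(\bpi_{\sigma(q)\sigma(l)},\bpi^*_{ql})\geq\varepsilon$ for some $q,l$.}
Then $h_{ij}\geq\varepsilon$ for all $(i,j)\in C_q\times C_l$ with $i\neq j$, and there are at least $m(m-1)$ such pairs. By \eqref{eq:W}, $W(\bz,\theta)\leq\gamma^{-n/2}e^{-\varepsilon^2m(m-1)}$. There are at most $Q^n$ labelings, which gives the first term.

\smallskip
\emph{Case 2: $h(\bpi_{\sigma(q)\sigma(l)},\bpi^*_{ql})<\varepsilon$ for all $q,l$.}
By \eqref{eq:delta} and the triangle inequality, whenever $q\neq q'$, some $l$ satisfies
\begin{equation}\label{eq:separation}
h(\bpi_{\sigma(q')\sigma(l)},\bpi^*_{ql})>\varepsilon\qquad\text{or}\qquad h(\bpi_{\sigma(l)\sigma(q')},\bpi^*_{lq})>\varepsilon .
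\end{equation}
In the present case this forces $\sigma(q')\neq\sigma(q)$, so $\sigma$ is a permutation.

A node $i$ outside the cores therefore has $z_i^*=q$ and $z_i=\sigma(q')$ for some $q\neq q'$. With $l$ as in \eqref{eq:separation}, either $h_{ij}>\varepsilon$ for all $j\in C_l$, or $h_{ji}>\varepsilon$ for all $j\in C_l$. This assigns at least $m$ ordered pairs to $i$. No pair is assigned to two nodes, because its other end lies in a core. Hence \eqref{eq:W} gives
\begin{equation}\label{eq:product}
W(\bz,\theta)\leq\prod_{i:\,z_i=\sigma(z_i^*)}\sqrt{\frac{\alpha^\sigma_{z_i^*}}{\alpha^*_{z_i^*}}}\ \prod_{i:\,z_i\neq\sigma(z_i^*)}\frac{e^{-\varepsilon^2m}}{\sqrt\gamma}.
\end{equation}
Now fix $\sigma$ and sum the right-hand side over \emph{all} $\bz\in[Q]^n$. The sum factorizes over the nodes. By the arithmetic--geometric mean inequality and \eqref{eq:affinity}, it is at most
\begin{align}
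\prod_{i=1}^n\Bigg(\sqrt{\frac{\alpha^\sigma_{z_i^*}}{\alpha^*_{z_i^*}}}+\frac{Qe^{-\varepsilon^2m}}{\sqrt\gamma}\Bigg)
&\leq\Bigg(\sum_qf_q\sqrt{\frac{\alpha^\sigma_q}{\alpha^*_q}}+\frac{Qe^{-\varepsilon^2m}}{\sqrt\gamma}\Bigg)^n\nonumber\\
&\leq\big(1-h^2(\balpha^\sigma,\balpha^*)+\eta_n\big)^n .\label{eq:amgm}
\end{align}
Since $D(\theta)\geq\varepsilon$, every $\sigma$ arising in Case 2 has $h(\balpha^\sigma,\balpha^*)\geq\varepsilon$. There are at most $Q!$ of them, which gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Insert Lemma \ref{lem:sum} in \eqref{eq:markov}. The size of $F_n$ is polynomial in $n$, $m$ is proportional to $n$, $\eta_n\to0$, and $1-\varepsilon^2<e^{-\varepsilon^2}$. Therefore
\[
\P^*\big(D(\bar\theta)\geq\varepsilon\big)\leq e^{-\varepsilon^2n}\qquad\text{for all large }n.
\]
The Borel--Cantelli lemma, applied along a sequence $\varepsilon\downarrow0$, ends the proof.
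\end{proof}

\begin{Rem}\label{rem:approx}
The only property of the estimators that was used is \eqref{eq:basic}. If it is weakened to $\ell(\bX;\bar\theta)\geq e^{-c_n}p^*$, with a deterministic $c_n=o(n)$, the bound \eqref{eq:markov} is multiplied by $e^{c_n/2}$ and the conclusion stands. It is thus enough to maximize $\log\ell$ or $\mathcal I$ to within $o(n)$.
\end{Rem}

\section{Discussion}\label{sec:discussion}

The three steps of Section \ref{subsec:principle} rest on known ideas. Step 1 comes from inequality (3) of \citet{BCCZ2013}. Step 2 is the counting argument of the method of types \citep{CS2004}, which \citet{CLM2026} recently applied to the SBM likelihood in order to select $Q$. Step 3 is the classical bound by the affinity of \citet{B1943}, and sums of square roots play a similar role in Bayesian consistency \citep{W2004}. In block models, affinities have been used to recover the labels when the edge distributions are given \citep[see for example][]{JL2015,KW2018}. The fact that a misassigned node has a cost of order $n$ is also familiar \citep{CDP2012,MM2015,BKM2020}.

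The simplification comes from keeping the proportions inside the affinity, and from Lemma \ref{lem:sum}. The cores are defined for every labeling, so there is no need to show first that $\bz$ is close to $\bz^*$, or that the estimate of $\bpi$ converges at some rate. No log-likelihood ratio has to be controlled, so small or null probabilities need no separate treatment. Symmetries of $\bpi^*$ are absorbed by the factor $Q!$.

As in \citet{BDLB2015}, the true parameter does not depend on $n$, and the variational estimator is a global maximizer of $\mathcal I$. Nothing is claimed about local maxima at which the variational EM algorithm may stop. The longer argument of \citet{BCCZ2013} also yields asymptotic normality and covers sparse binary graphs, two questions that are not addressed here.

\appendix

\section{Identifiability of the multiplex SBM}\label{app:identif}

The remaining theorem of \citet{BDLB2015}, their Theorem A.1, also has a short proof. We use the same moments as they do, following \citet{CDP2012}, but replace the determinants by Lagrange interpolation, as is classical in moment problems. The hypothesis is needed for one type of tie only.

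\begin{theorem}
Let $n\geq2Q$ and let $\theta\in\Theta$ have all $\alpha_q>0$. Suppose that, for some $w\in\{0,1\}^K$, the numbers $r_q=\sum_l\pi_{ql}^{(w)}\alpha_l$ are distinct. If $\theta'\in\Theta$ gives the same law to $\bX$, then $\theta'$ is a relabeling of $\theta$.
\end{theorem}

\begin{proof}
Define $r'_q$ from $\theta'$ in the same way. For $0\leq k\leq2Q-1$, the probability that $X_{1j}=w$ for $j=2,\dots,k+1$ is $\sum_q\alpha_qr_q^k$. Hence
\[
\sum_q\alpha_q\,g(r_q)=\sum_q\alpha'_q\,g(r'_q)\qquad\text{for every polynomial $g$ of degree at most $2Q-1$.}
\]
Let $L_q$ be the polynomial of degree $Q-1$ equal to $1$ at $r_q$ and to $0$ at the other $r_l$. Taking $g(t)=L_q(t)\prod_l(t-r'_l)$ gives $\alpha_q\prod_l(r_q-r'_l)=0$. So the $Q$ distinct numbers $r_q$ all occur among the $r'_l$, and after relabeling $\theta'$ we have $r'_q=r_q$ for all $q$. Taking $g=L_q$ then gives $\alpha'_q=\alpha_q$.

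Next let $v\in\{0,1\}^K$ and $0\leq a,b\leq Q-1$, and choose disjoint sets $A,B\subset\{3,\dots,n\}$ of sizes $a$ and $b$. The probability that $X_{12}=v$, that $X_{1j}=w$ for all $j\in A$, and that $X_{2j}=w$ for all $j\in B$, is
\[
\sum_{q,l}\alpha_q\alpha_l\,\pi^{(v)}_{ql}\,r_q^a\,r_l^b=\sum_{q,l}\alpha_q\alpha_l\,\pi'^{(v)}_{ql}\,r_q^a\,r_l^b .
\]
By linearity, the two powers can be replaced by any two of the polynomials $L_1,\dots,L_Q$. This isolates each term, so that $\pi^{(v)}_{ql}=\pi'^{(v)}_{ql}$ for all $q,l,v$.
\end{proof}

\section{Rates of convergence of the estimates}\label{app:rates}

The computation of Section \ref{subsec:details} also gives the rates that are known in the binary case \citep{BCCZ2013}. In particular, the rate $o_{\P}(\sqrt{\log n}/n)$ assumed in Theorem A.2 of \citet{BDLB2015} always holds.

\begin{theorem}
Assume $\A_1$ and $\A_+$, and let $\bar\theta=(\bar{\balpha},\bar{\bpi})$ be $\widehat\theta$ or $\widetilde\theta$. There are random permutations $\sigma_n$ such that
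\[
\|\bar{\bpi}^{\sigma_n}-\bpi^*\|_\infty=O_{\P}(1/n),\qquad\|\bar{\balpha}^{\sigma_n}-\balpha^*\|_\infty=O_{\P}(1/\sqrt n).
\]
\end{theorem}

\begin{proof}
Fix $\bz^*$ as in Section \ref{subsec:principle}, and call $\bz$ \emph{wrong} if it is not of the form $(\sigma(z_i^*))_i$ for a permutation $\sigma$. Take $\varepsilon=\delta$. The proof of Lemma \ref{lem:sum}, up to and including \eqref{eq:amgm}, is valid for every $\theta\in\Theta$. A wrong labeling in Case 2 has at least one node outside the cores. For such a labeling, \eqref{eq:product} remains true with $m/2$ in place of $m$ and an extra factor $e^{-\delta^2m/2}$. Summing as before,
\[
\sup_{\theta\in\Theta}\sum_{\bz\text{ wrong}}W(\bz,\theta)\leq(Q/\sqrt\gamma)^ne^{-\delta^2m(m-1)}+Q!\,e^{-\delta^2m/2}\,(1+o(1))^n,
\]
which is exponentially small. By Steps 2 and 3 with $\Theta$ in place of $F$, the event
\[
B_n=\Big\{\sup_{\theta\in\Theta}\sum_{\bz\text{ wrong}}p(\bX,\bz;\theta)\geq p^*/2\Big\}
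\]
has $\P^*$-probability at most $\sqrt2\,(n^2+1)^M$ times this bound. Hence $\P(B_n)\to0$, by dominated convergence over $\bZ^*$. Outside $B_n$, \eqref{eq:basic} gives $\sum_\sigma p(\bX,\bZ^*;\theta')\big|_{\theta'=\bar\theta^\sigma}\geq p^*/2$. If $\sigma_n$ indexes the largest term, then outside $B_n$
\begin{equation}\label{eq:complete}
p(\bX,\bZ^*;\bar\theta^{\sigma_n})\geq p(\bX,\bZ^*;\theta^*)/(2\,Q!).
\end{equation}

What remains is a multinomial computation. Let $\balpha^\circ$ be the empirical distribution of the true labels. Let $n_{ql}$ be the number of pairs $i\neq j$ with true labels $(q,l)$, and $\bpi^\circ_{ql}$ the empirical distribution of their ties (with $\bpi^\circ_{ql}=\bpi^*_{ql}$ if $n_{ql}=0$). With $\theta^\circ=(\balpha^\circ,\bpi^\circ)$ and $\KL$ the Kullback--Leibler divergence,
\[
G(\theta):=\log\frac{p(\bX,\bZ^*;\theta^\circ)}{p(\bX,\bZ^*;\theta)}=n\,\KL(\balpha^\circ,\balpha)+\sum_{q,l:\,n_{ql}>0}n_{ql}\,\KL(\bpi^\circ_{ql},\bpi_{ql}).
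\]
When the support of $u$ is contained in that of $v$, the inequality $\log t\leq t-1$ gives
\[
2h^2(u,v)\leq\KL(u,v)\leq\sum_{a:\,v_a>0}(u_a-v_a)^2/v_a .
\]
If $u$ is the empirical distribution of $N$ independent draws from $v$, the last sum has mean $\sum_{a:\,v_a>0}(1-v_a)/N$. Applying this to the labels, and to the ties given the labels, we get $\E\,G(\theta^*)\leq M$. So $G(\theta^*)=O_{\P}(1)$, and $G(\bar\theta^{\sigma_n})=O_{\P}(1)$ by \eqref{eq:complete}. Since $n_{ql}/n^2\to\alpha_q^*\alpha_l^*>0$ almost surely, both $\theta=\theta^*$ and $\theta=\bar\theta^{\sigma_n}$ satisfy
\[
h(\balpha^\circ,\balpha)=O_{\P}(1/\sqrt n),\qquad \max_{q,l}h(\bpi^\circ_{ql},\bpi_{ql})=O_{\P}(1/n).
\]
We conclude by the triangle inequality and $\|u-v\|_\infty\leq2\sqrt2\,h(u,v)$.
\end{proof}

\end{document}
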